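\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ask}{\operatorname{ask}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\unsat}{\textsc{unsat}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bk}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Short proofs for hidden satisfiability with probabilistic trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can a formula that is never shown to us be solved efficiently? Arad, Bouland, Grier, Santha, Sundaram and Zhang (MFCS '16) studied an oracle that receives a distribution over assignments and names a clause with the largest probability of violation. They proved that it suffices for solving 1SAT, and 2SAT without repeated clauses, in polynomial time. We give a short proof of this theorem, with the same running times. Both parts rest on one observation about slightly noisy assignments. With it, 1SAT becomes a binary search over the integers, and a single test both solves and learns 2SAT. We also give short proofs of their two quantum results. For 1QSAT the running time becomes polynomial in the inverse precision. For 2QSAT we learn rank-one projectors within their time bound, and we show that the extension to arbitrary ranks is impossible.
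\end{abstract}

\section{Introduction}

In the trial and error model of Bei, Chen and Zhang~\cite{BCZ13}, an algorithm has no access to the constraints it must satisfy. It submits candidate solutions, and after each failure it is told the label of a violated constraint, but not what that constraint says. If the label is chosen adversarially, then even 1SAT is NP-hard~\cite{IKQSS14}. Arad et al.~\cite{ABGSSZ16} found a version of the model in which tractability returns: a trial is a probability distribution, and the oracle must name a \emph{worst} violated constraint. This leads to the question behind the present paper.
\begin{center}
\emph{What does a probabilistic trial provide that an ordinary trial does not?}
\end{center}
For the classical problems the answer is brief. By adding a little noise to an assignment, the algorithm can set priorities among the clauses that the assignment violates. Our classical proofs use probability in no other way.

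\subparagraph*{Relation to prior work.}
The worst violated oracle has a precursor in the work of Bei, Chen and Zhang on linear programs with unknown constraints~\cite{BCZ15}. For the adversarial oracle, Ivanyos et al.~\cite{IKQSS14} showed that forbidding repeated clauses makes 1SAT easy but leaves 2SAT NP-hard.

The closest work is~\cite{ABGSSZ16}, and we know of no later proofs of its results. It solves 1SAT by building a list of partial assignments for each prefix length and pruning the lists by the oracle's answers. It solves 2SAT by a four-trial test, analyzed through a table of clause types. That test aborts when it meets a solution, so a second algorithm, with three further stages, is needed to learn the formula. Its 1QSAT algorithm runs the list procedure inside a recursion tree, and its 2QSAT algorithm refines nets on two projectors in alternation.

We borrow three ideas from~\cite{ABGSSZ16}: the four trials in Section~\ref{sec:2sat}, pruning by labels in Section~\ref{sec:1qsat}, and the use of a disjoint projector as a reference in Section~\ref{sec:2qsat}. Bisection for a change of sign, pairwise elimination of candidates and Pauli tomography are standard devices. None of the lemmas of~\cite{ABGSSZ16} is used.

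\subparagraph*{Our Results.}
We first reprove the main theorem of~\cite{ABGSSZ16}, which consists of Theorems 2, 3 and 4 in the arXiv version.

\begin{theorem*}[Informal statement]
Let $\Phi$ be a hidden formula with $n$ variables and $m$ clauses. One can find a satisfying assignment, or determine that none exists,
(a) in time $O(mn^2)$ if $\Phi$ is a 1SAT formula, and
(b) in time $O(n^2)$ if $\Phi$ is a 2SAT formula without repeated clauses.
In case (b) one also obtains a formula equivalent to $\Phi$.
\end{theorem*}

The proof of (a) needs no lists of partial assignments. It keeps one set of labels and enlarges it by binary search. The proof of (b) needs neither the table nor the second algorithm. The point is that meeting a solution is no reason to abort: it shows that the clause under test is absent. The whole proof is Lemma~\ref{lem:noise} together with Sections~\ref{sec:1sat} and~\ref{sec:2sat}.

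The remaining sections, which are independent of these, treat the quantum results (Theorems 5 and 6 of~\cite{ABGSSZ16}).

\begin{theorem*}[Informal statement]
Let $H$ be a hidden QSAT instance with $n$ qubits and $m$ projectors.
(a) If $H$ is a 1QSAT instance, it can be solved to precision $\epsilon$ in time polynomial in $n$, $m$ and $1/\epsilon$.
(b) If $H$ is a 2QSAT instance of rank-one projectors that is not star-like, each projector can be learned to precision $\epsilon$ in time $O(n^4+n^2\log(1/\epsilon))$.
\end{theorem*}

In (a) the earlier bound was polynomial only for constant $\epsilon$. Part (b) is the case that~\cite{ABGSSZ16} argues in detail. That paper states the result for all ranks and sketches the extension. We do not prove that statement, because it is false: see Proposition~\ref{prop:rank}.

\section{Notations and Preliminaries}

\subparagraph*{Boolean Satisfiability.}
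A clause is a set of literals on distinct variables, read as their disjunction. A formula $\Phi$ is a list of clauses with labels $1,\ldots,m$. In $k$SAT every clause has at most $k$ literals. A formula is \emph{repetition-free} if its clauses are distinct, and two formulas are \emph{equivalent} if they have the same satisfying assignments. We use the fact that an explicitly given 2SAT formula can be solved in linear time~\cite{APT79}.

\subparagraph*{Hidden SAT.}
A trial is a product distribution on $\{0,1\}^n$. If no clause has a positive probability of violation, the oracle answers \yes. Otherwise it returns the label of a clause for which this probability is largest, breaking ties as it likes. As in~\cite{ABGSSZ16}, a call to the oracle costs unit time.

For $a\in\{0,1\}^n$ and $\delta\in[0,\frac14]^n$, define $\ask(a,\delta)$ as follows. Propose $a$, and return \yes\ if the oracle does. Otherwise propose the distribution that flips each bit $a_i$ independently with probability $\delta_i$, and return the oracle's answer.

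\begin{lemma}\label{lem:noise}
Let $\Phi$ be a 1SAT or 2SAT formula that $a$ does not satisfy. Then $\ask(a,\delta)$ names a clause violated by $a$. Among such clauses it maximizes $\prod_i(1-\delta_i)$, where $i$ runs over the variables of the clause.
\end{lemma}
\begin{proof}
A clause violated by $a$ remains violated with probability $\prod_i(1-\delta_i)\ge\frac9{16}$. Any other clause is violated only if one of its true literals flips, and a given literal flips with probability at most $\frac14$.
\end{proof}

\section{Hidden 1SAT}\label{sec:1sat}

Clauses may be repeated in this section. We read an assignment as an integer in $[0,2^n-1]$, with $x_1$ as the leading bit. Set $\delta_i=i/(4n)$ and write $\lambda(a)$ for the answer to $\ask(a,\delta)$. By Lemma~\ref{lem:noise}, $\lambda(a)$ is either \yes\ or the label of a clause on the \emph{first} variable at which $a$ violates $\Phi$.

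Call a label \emph{positive} if its clause has the form $x_i$, and \emph{negative} if it has the form $\xbar_i$. The oracle does not reveal signs. However, $\lambda(0)$ cannot be negative, $\lambda(2^n-1)$ cannot be positive, and in between the sign cannot pass directly from positive to negative.

\begin{lemma}\label{lem:next}
If $\Phi$ is satisfiable and $\lambda(a)$ is positive, then $\lambda(a+1)$ is positive or \yes.
\end{lemma}
\begin{proof}
Write $a=p\,0\,1\cdots1$ and $a+1=p\,1\,0\cdots0$, where $p$ has $d-1$ bits. The first violation of $a$ is a clause $x_i$ with $a_i=0$, so $i\le d$. If $i<d$, this is also the first violation of $a+1$. If $i=d$, then $p$ violates nothing, and $\xbar_d$ is not a clause because $\Phi$ is satisfiable. So $a+1$ can fail only after position $d$, where all its bits are $0$.
\end{proof}

\begin{theorem}\label{thm:1sat}
For a hidden 1SAT formula with $n$ variables and $m$ clauses, one can find a satisfying assignment, or determine that none exists, in time $O(mn^2)$.
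\end{theorem}
\begin{proof}
The algorithm outputs $a$ as soon as some $\lambda(a)$ is \yes. It begins by obtaining $\lambda(0)$ and $\lambda(2^n-1)$, and sets $J=\{\lambda(0)\}$. While $\lambda(2^n-1)\notin J$, it repeats the following round.
\begin{quote}
Bisect the interval $[0,2^n-1]$, always keeping a left endpoint whose label is in $J$ and a right endpoint whose label is not. When the endpoints are $a$ and $a+1$, add $\lambda(a+1)$ to $J$.
\end{quote}
If the loop ends, the algorithm outputs \unsat.

Every round adds a new label, so there are at most $m$ rounds. A round makes $O(n)$ trials, each prepared in time $O(n)$. If $\Phi$ is satisfiable, then by Lemma~\ref{lem:next} and induction all labels in $J$ are positive. The negative label $\lambda(2^n-1)$ therefore never enters $J$, and the algorithm can stop only by finding a solution.
\end{proof}

\section{Hidden 2SAT without repetitions}\label{sec:2sat}

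\begin{theorem}\label{thm:2sat}
For a hidden repetition-free 2SAT formula $\Phi$ with $n$ variables, one can construct an equivalent 2SAT formula $\Phi'$ in time $O(n^2)$. In the same time one can find a satisfying assignment or determine that none exists.
\end{theorem}
\begin{proof}
Let $T$ be any of the $O(n^2)$ possible clauses. For $b\in\{0,1\}$, let $a^b$ make the literals of $T$ false and set all other variables to $b$. Let $\delta$ be $0$ on the variables of $T$ and $\frac14$ elsewhere. Put $T$ into $\Phi'$ if and only if
\[
\ask(a^0,\delta)=\ask(a^1,\delta)\neq\yes .
\]

Suppose $T$ is put into $\Phi'$. By Lemma~\ref{lem:noise}, the clause named twice is violated by both $a^0$ and $a^1$. These assignments differ on every variable outside $T$, so that clause is a subset of $T$. Hence $\Phi$ implies $\Phi'$.

Conversely, let $T$ be a clause of $\Phi$ that is minimal under inclusion. Both $a^0$ and $a^1$ violate $T$, and the product in Lemma~\ref{lem:noise} equals $1$ for $T$. So each call names a violated clause with product $1$, that is, a subset of $T$. By minimality this clause is $T$, and $T$ has only one label. Thus $T$ is put into $\Phi'$. Every clause of $\Phi$ contains a minimal one, so $\Phi'$ implies $\Phi$.

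Finally, run the linear-time 2SAT algorithm on $\Phi'$.
\end{proof}

This completes the proof of the main theorem. With $\frac1{k+2}$ in place of $\frac14$, the same argument learns a formula equivalent to any repetition-free $k$SAT formula in time $O(n^k)$, for fixed $k$.

\section{Quantum SAT Preliminaries}

\subparagraph*{Notations.}
We write $\norm{\cdot}$ for the operator norm. An operator on a few qubits is extended by the identity on the others, and traces are over all $n$ qubits. We use Bloch vectors and Pauli operators as in~\cite{NC00}. Running times count arithmetic operations.

\subparagraph*{Hidden QSAT.}
A $k$QSAT instance is a sum $H=\sum_{e=1}^m\Pi_e$ of nonzero projectors, each acting on at most $k$ qubits. The numbers $n$, $m$ and a threshold $\epsilon$ are known. The instance is a \yes\ instance if the least eigenvalue of $H$ is $0$, and a \no\ instance if it exceeds $2m\epsilon^2$. A trial is any density matrix $\rho$. The oracle accepts it if its energy $\Tr(\rho H)$ is at most $m\epsilon^2$, and otherwise returns a label $e$ that maximizes the violation $\Tr(\rho\Pi_e)$. The threshold is meant to be small, and we assume $\epsilon\le\frac14$.

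In a 2QSAT instance, $\Pi_e$ acts on a pair of qubits $p_e$. As in~\cite{ABGSSZ16}, these pairs are distinct. The instance is \emph{star-like} if some $p_e$ meets all the others.

\section{Hidden Quantum 1SAT}\label{sec:1qsat}

We prune prefixes by their labels, as~\cite{ABGSSZ16} does. The recursion tree used there can be dropped, because closeness on the Bloch sphere is expressed by just four linear inequalities.

For each unit vector $c\in\mathbb{R}^3$ fix an orthonormal basis $c,c',c''$. For $s>0$, let $w_1(c,s),\ldots,w_4(c,s)$ be the vectors $sc\pm c'$ and $sc\pm c''$. Say that $c$ is \emph{$s$-close} to a unit vector $u$ if $u\cdot w_t(c,s)\ge0$ for all $t$, that is, if $|u\cdot c'|,|u\cdot c''|\le s\,(u\cdot c)$. In that case $u\cdot c>0$, so all four inequalities become strict when $s$ is increased. Moreover,
\begin{equation}\label{eq:close}
1-u\cdot c\le1-(u\cdot c)^2\le2s^2 .
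\end{equation}

\begin{theorem}\label{thm:1qsat}
There is an algorithm for hidden 1QSAT that runs in time $O(m^5n^4/\epsilon^2)$. On a \yes\ instance it outputs a product state of energy at most $\epsilon^2$, so that every violation is at most $\epsilon^2$. On a \no\ instance it outputs \unsat.
\end{theorem}
\begin{proof}
Let $\gamma\in[0,1)$ solve $(1-\gamma)\epsilon^2+\gamma m/2=m\epsilon^2$. To \emph{check} a state $\sigma$, propose $(1-\gamma)\sigma+\gamma\I/2^n$. In a \yes\ instance all projectors have rank one, so this trial is accepted exactly when $\Tr(\sigma H)\le\epsilon^2$. In a \no\ instance no trial is ever accepted. The algorithm outputs the first state that passes a check, and \unsat\ if there is none.

Put $\theta=\epsilon/(n\sqrt m)$. Take a net $N$ of $O(\theta^{-2})$ unit vectors that contains a $\theta$-close vector for every $u$. Let $L_0$ consist of the empty sequence, and for $i=1,\ldots,n$ do the following.
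\begin{enumerate}
\item For each prefix $(c_1,\ldots,c_i)\in L_{i-1}\times N$, check the product state with these Bloch vectors on the first $i$ qubits and $\ket0$ on the rest.
\item For each such prefix make four more trials. In the $t$-th, qubit $k\le i$ has Bloch vector $\frac14w_t(c_k,(i+1)\theta)$ and the later qubits are maximally mixed. These vectors are shorter than $\frac12$, so every violation exceeds $\frac14$ and the oracle returns a label.
\item Form $L_i$ by keeping one prefix for each quadruple of labels that occurs.
\end{enumerate}
Since $|L_i|\le m^4$, the time is $O(n\cdot m^4|N|\cdot n)=O(m^5n^4/\epsilon^2)$.

Consider a \yes\ instance. All projectors on a constrained qubit $k$ coincide, and their violation at Bloch vector $r$ is $(1-u_k\cdot r)/2$ for some unit vector $u_k$. Let $z$ be the last constrained qubit. Call a prefix $s$-close if $c_k$ is $s$-close to $u_k$ for each constrained qubit $k$ in it. We claim that $L_{i-1}\times N$ contains an $i\theta$-close prefix for every $i\le z$.

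For $i=1$ this holds by the choice of $N$. Suppose it holds for some $i<z$. In the four trials of that prefix, projectors on the first $i$ qubits have violation strictly below $\frac12$, while those on qubit $z$ have violation $\frac12$. So all four labels belong to qubits after $i$. The prefix kept in $L_i$ for this quadruple therefore has largest violation $\frac12$ in each of its own trials, which makes it $(i+1)\theta$-close. Extending it by a suitable member of $N$ proves the claim for $i+1$.

At $i=z$ the algorithm thus checks an $n\theta$-close prefix. By~\eqref{eq:close}, its energy is at most $m(n\theta)^2=\epsilon^2$.
\end{proof}

For $\epsilon\le\frac14$ this time is within the bound $O((2mn)^{2\log_2(1/\epsilon)}mn^2)$ of~\cite{ABGSSZ16}. Larger thresholds cause no difficulty. If $\epsilon^2<\frac12$, shrink the Bloch vectors in the second step until all violations exceed $\epsilon^2$. If $\epsilon^2\ge\frac12$, there are no \no\ instances, and the maximally mixed state violates each projector of a \yes\ instance by at most $\epsilon^2$.

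\section{Hidden Quantum 2SAT}\label{sec:2qsat}

\begin{theorem}\label{thm:2qsat}
Let $H=\sum_e\Pi_e$ be a hidden 2QSAT instance that is not star-like, where each $\Pi_e=\bk{\psi_e}$ has rank one on its pair. One can find every pair $p_e$, and a projector $\Pi'_e$ on it with $\norm{\Pi'_e-\Pi_e}\le\epsilon$, using $O(n^2\log(1/\epsilon))$ trials and time $O(n^4+n^2\log(1/\epsilon))$.
\end{theorem}

We work near the maximally mixed state, where trials can be added and subtracted. Let $A$ be traceless and Hermitian, with $\norm A\le8$. To \emph{query} $A$ means to propose the state $(\I+A/16)/2^n$. Every violation is then at least $\frac18>\epsilon^2$, so the oracle returns a label. This label maximizes the \emph{score}
\[
h_e(A)=4\Tr(A\Pi_e)/2^n ,
\]
which is linear in $A$. Each of our queries involves at most four qubits.

Fix a constant-size set of two-qubit states that has squared overlap at least $0.975$ with every two-qubit pure state. A \emph{probe} on a pair $p$ is an operator $X=4\bk{\phi}_p-\I$ with $\phi$ in this set. Then
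\begin{equation}\label{eq:score}
\begin{aligned}
&h_e(X)=4|\langle\phi|\psi_e\rangle|^2-1\in[-1,3] &&\text{if } p=p_e,\\
&h_e(X)\in[-1,1] &&\text{if } |p\cap p_e|=1,\\
&h_e(X)=0 &&\text{if } p\cap p_e=\emptyset.
\end{aligned}
\end{equation}
In the middle case $h_e(X)+1$ is twice the trace of the product of the two marginals on the shared qubit. Call $X$ \emph{strong} for $e$ if $h_e(X)\ge2.9$. Every $e$ has a strong probe, and all its strong probes lie on $p_e$.

\begin{proof}[Proof of Theorem~\ref{thm:2qsat}]
Since $H$ is not star-like, every $e$ has a \emph{partner} $f$ with $p_e\cap p_f=\emptyset$. All score bounds for probes below come from~\eqref{eq:score}.

\medskip\noindent\textbf{Step 1: finding the pairs.}
Query each probe, and file it under the label returned. A strong probe for $e$ is filed under $e$, since all other scores are at most $1$. While the file of $e$ contains probes $X$ and $Y$ on different pairs, query $X-0.8\,Y$. Discard $Y$ if the answer is $e$, and discard $X$ otherwise.

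If $X$ is strong for $e$, then $e$ scores at least $2.1$ and all other labels at most $1.8$, so $X$ survives. If $Y$ is strong for $e$, then $e$ scores at most $1-0.8\cdot2.9<-1$, while a partner of $e$ scores at least $-1$, so $Y$ survives. Strong probes are thus never discarded, and the probes left in the file of $e$ lie on $p_e$. We can now choose a partner $f$ for each $e$.

\medskip\noindent\textbf{Step 2: finding a good probe.}
Search for a probe $X_e$ on $p_e$ such that the query $X_e+0.9\,Y$ returns $e$ for every probe $Y$ on $p_f$. A strong probe qualifies, since $e$ then scores at least $2.9$, $f$ at most $2.7$, and the rest at most $1.9$. Whichever probe is found, taking $Y$ strong for $f$ shows that $h_e(X_e)\ge0.9\cdot2.9>2.6$.

\medskip\noindent\textbf{Step 3: reading off the projector.}
Let $P$ be $0$ or one of the $15$ non-identity Pauli operators on $p_e$. Then $h_e(P)=\bra{\psi_e}P\ket{\psi_e}$, $h_f(P)=0$, and $|h_g(P)|\le1$ for all $g$. For $t\in[0,1.2]$, query
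\[
X_e+0.1\,P+tX_f .
\]
The score of $e$ lies in $[2.5,3.1]$, the score of $f$ is $t\,h_f(X_f)$, and all other scores are at most $2.3$. So the answer is $e$ when $t$ is below
\[
\tau(P)=\frac{h_e(X_e)+0.1\,h_e(P)}{h_f(X_f)}\le\frac{3.1}{2.6}<1.2,
\]
and $f$ when $t$ is above it. Bisection finds $\tau(P)$ to within $\eta$ using $O(\log(1/\eta))$ queries.

The differences $\tau(P)-\tau(0)$ equal $\kappa\,h_e(P)$, with the common factor $\kappa=0.1/h_f(X_f)\ge\frac1{30}$. The Pauli expansion of a two-qubit pure state gives
\[
\sum_Ph_e(P)^2=3,\qquad \Pi_e=\tfrac14\Big(\I+\sum_Ph_e(P)\,P\Big).
\]
The first identity determines $\kappa$, and the second then yields a $4\times4$ matrix within $O(\eta)$ of $\Pi_e$. Let $\Pi'_e$ project onto its longest column. The columns of $\Pi_e$ are multiples of $\psi_e$, and one has length at least $\frac12$, so $\norm{\Pi'_e-\Pi_e}=O(\eta)$. Take $\eta$ to be a small constant times $\epsilon$.

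\medskip
The three steps use $O(n^2)$, $O(m)$ and $O(m\log(1/\epsilon))$ queries, and $m\le n^2$. Scanning for the probes to compare and for the partners takes time $O(n^4)$.
\end{proof}

\subparagraph*{Higher rank projectors.}
When ranks are mixed, one projector can hide another completely.

\begin{prop}\label{prop:rank}
No algorithm learns every projector to precision $\epsilon\le\frac14$ for all hidden 2QSAT instances that are not star-like, however many trials it makes.
\end{prop}
\begin{proof}
For $b\in\{0,1\}$, consider the instance on six qubits with
\[
\Pi_{12}=\I-\bk{11},\quad \Pi_{13}=\bk{0b},\quad \Pi_{45}=\I-\bk{00},\quad \Pi_{56}=\I-\bk{11}.
\]
It is not star-like. Since $\Pi_{45}+\Pi_{56}\ge\bk1_5+\bk0_5=\I$, every state has energy at least $1>4\epsilon^2$, and no trial is accepted. Since $\Pi_{13}\le\bk0_1\le\Pi_{12}$, the oracle may always return the worst violated of the three projectors other than $\Pi_{13}$. Its answers then do not depend on $b$, yet the two choices of $\Pi_{13}$ are at distance $1$.
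\end{proof}

\end{document}
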